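# Stochastic Gradient Descent with Adaptive Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Dong and Tong (2024) give finite-time bounds for stochastic gradient descent (SGD) when the data come from a Markov chain controlled by the iterates. We derive their nonconvex, convex and strongly convex bounds from one lemma, which is proved by one telescoping sum. The argument uses no Poisson equation, perturbation theorem or summation by parts, and it gives slightly better rates. The original statements need a correction: we exhibit a four-state chain that satisfies all of their assumptions and on which SGD converges to a point that is not stationary. We therefore add the hypothesis that the gradient estimator is Lipschitz in the parameter after averaging over one transition. It permits indicator functions and holds in all three of their applications. In the convex case on an unbounded domain, a further condition on the approximation errors is needed, as a second example shows.

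## 1. Introduction

The problem studied in this paper is

$$\min_{\theta\in\Theta}\ \ell(\theta)=\mathbb E_{\mu_\theta}[\mathcal L(\theta,z)],$$

where $\Theta\subseteq\mathbb R^m$ is closed and convex, and $\mu_\theta$ is the invariant law of a Markov kernel $P_\theta$. For instance, $\theta$ may be a price or a base-stock level, and $\ell(\theta)$ the long-run cost of the resulting queue or inventory system. We are given an estimator $g$ with $\mathbb E_{\mu_\theta}[g(\theta,z)]=\nabla\ell(\theta)$, but we cannot sample from $\mu_\theta$. SGD with adaptive data alternates one transition of the system with one update:

$$z_t\sim P_{\theta_t}(\,\cdot\mid z_{t-1}),\qquad \theta_{t+1}=\mathcal P_\Theta\big(\theta_t-\eta_t\,\hat g_t(\theta_t,z_t)\big),\qquad t\ge1. \tag{1}$$

Here $\mathcal P_\Theta$ is the Euclidean projection and $\hat g_t$ approximates $g$.

The difficulty is that the noise $g(\theta_t,z_t)-\nabla\ell(\theta_t)$ is not centered given the past. Che, Dong and Tong (2024), henceforth CDT, state in their Theorems 1 and 2 that this costs only logarithms and powers of the mixing time $\tau$. Their proof uses nine auxiliary lemmas and a four-term decomposition of the noise, which is re-summed separately in each of three cases.

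We show that a single estimate suffices. At each time, the noise is nearly orthogonal to every Lipschitz function of the current iterate (Lemma 1). The usual proofs for independent data then apply and give the following rates.

| Objective | Rate stated by CDT | Rate proved here |
|---|---|---|
| Nonconvex | $\tau(\log T)^2/\sqrt T$ | $(\tau+\log T)\log T/\sqrt T$ |
| Convex | $\tau^2(\log T)^4/\sqrt T$ | $(\tau+\log T)^2(\log T)^2/\sqrt T$ |
| Strongly convex | $\tau(\log T)^2/T$ | $(\tau+\log T)/T$ |

We do not prove the theorems of CDT exactly as printed, because in that form they are false. We prove all of their conclusions after adding Assumption 6 below and, for convex problems on unbounded domains, a condition on $\hat g_t-g$. Neither addition can be dropped. The rest of their generality is kept: unbounded state spaces and estimators, Wasserstein contraction in any metric, and estimators that are discontinuous in $\theta$. All references to CDT concern the arXiv version of October 2024.

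Section 2 states the theorems. Section 3 gives the counterexamples, and Section 4 checks the added hypotheses in the applications of CDT. Section 5 concludes. Appendix A contains the entire proof of the theorems and does not depend on Sections 3 and 4.

### Literature Review

Three lines of earlier work bear on our argument.

First, the standard tool for controlled Markov noise is the Poisson equation (Benveniste et al. 1990). Karimi et al. (2019), Li and Wai (2022), and Paul and Bhatnagar (2026) obtain finite-time bounds by assuming a solution that is suitably Lipschitz in $\theta$, and then summing by parts. Li et al. (2025) derive that regularity from contraction in two kinds of Wasserstein-type divergence, and obtain the rate $O(1/T)$ for strongly convex problems. This route can save a logarithm. However, the regularity it needs can fail under the present assumptions (see the end of Section 2).

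Second, conditioning on the history one mixing time earlier is a familiar device for uncontrolled chains (Duchi et al. 2012, Bhandari et al. 2018, Srikant and Ying 2019; see also Chen and Maguluri 2026). For controlled chains, it is combined with an auxiliary chain run at a fixed parameter (Kushner and Yin 2003, Zou et al. 2019). These arguments and that of CDT are the closest to ours. Our telescoping sum is the classical one from Markov chain perturbation theory (e.g., Rudolf and Schweizer 2018), which CDT apply to products of kernels. We apply it to test functions along the actual trajectory, so no second chain or product of random kernels appears. The resulting estimate (7) has the form of Lemma 7 of CDT, and we use it directly in place of their decomposition. The remaining steps are standard for independent data (Nemirovski et al. 2009, Lacoste-Julien et al. 2012, Ghadimi and Lan 2013).

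Third, handling a discontinuous estimator through the smoothing effect of one transition goes back to Benveniste et al. (1990). Our Assumption 6 is essentially the part of Assumption 3 of Li et al. (2025) that concerns $\theta$. Fort et al. (2016) prove almost sure convergence under a different averaged continuity condition. We claim no novelty for these devices. The contributions here are the short proof and the counterexamples.

### Notations

The data lie in a metric space $(\Omega,d)$, and all maps are jointly measurable. We write $g_\theta=g(\theta,\cdot)$, $\nu f=\int f\,d\nu$ and $Pf(z)=(\delta_zP)f$. The symbol $d$ also denotes the 1-Wasserstein distance. Integrating against a coupling shows that

$$\|\nu f-\nu'f\|\le\lambda\,d(\nu,\nu')\quad\text{for every integrable $\lambda$-Lipschitz } f:\Omega\to\mathbb R^m. \tag{2}$$

The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We write $\mathbb E_t$ for expectation given the history just before $z_t$ is drawn, which includes $\theta_t$ and $z_{t-1}$. The initial values $\theta_1\in\Theta$, $z_0$ and the step sizes $\eta_t>0$ are deterministic. Our iterates are numbered from 1, whereas those of CDT are numbered from 0.

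## 2. Main Results

The following conditions are imposed for all $\theta,\theta'\in\Theta$ and $z,z'\in\Omega$. The first five are those of CDT.

**Assumption 1.** There are $V:\Omega\to[1,\infty)$, $\rho\in(0,1)$ and $K>1$ such that, for all $k\ge0$,
$$P_\theta V\le\rho V+K,\qquad d(\delta_zP_\theta^k,\delta_{z'}P_\theta^k)\le K\rho^k d(z,z').$$

**Assumption 2.** The maps $\nabla\ell$ and $g_\theta$ are $L$-Lipschitz on $\Theta$ and $(\Omega,d)$ respectively, and
$$d(\delta_zP_\theta,\delta_zP_{\theta'})\le L\|\theta-\theta'\|V(z).$$

**Assumption 3.** $\|g(\theta,z)\|\le MV(z)$, $\|\hat g_t(\theta,z)\|\le MV(z)$ and $\|\nabla\ell(\theta)\|\le M$.

**Assumption 4.** $\|V(z_t)\|_4\le B$ for all $t\ge0$.

**Assumption 5.** $\|g(\theta,z_t)-\hat g_t(\theta,z_t)\|\le e_t$ for some square-integrable random variables $e_t$.

**Assumption 6.** $\|P_\theta(g_\theta-g_{\theta'})(z)\|\le L\|\theta-\theta'\|V(z)$.

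**Definition 1.** The mixing time $\tau\ge1$ is an integer such that $d(\delta_zP_\theta^\tau,\mu_\theta)\le V(z)/4$ for all $\theta$ and $z$.

Assumption 4 is the moment bound used in the proofs of CDT. Their displayed version omits the fourth power on its left side and would already follow from Assumption 1. The sufficient condition they give, that $V^4$ is also a common Lyapunov function, implies the version above.

Assumption 6 is the added hypothesis. The difference $g_\theta-g_{\theta'}$ is averaged before its norm is taken, so $g$ may jump in $\theta$. For example, $g(\theta,z)=1\{z\le\theta\}$ qualifies when the transition densities are uniformly bounded.

Throughout, $T\ge2$, and $C$ is a constant independent of $t$, $T$ and $\tau$ that may change from line to line. As in the proofs of CDT, it is polynomial in $M$, $L$, $K$, $B$ and $(1-\rho)^{-1}$. It may also depend on the initial error and on the constants in the hypotheses of each theorem.

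**Nonconvex case:** Here $\ell$ must be bounded below, as a linear $\ell$ shows. CDT use this tacitly.

**Theorem 1.** *Let Assumptions 1–6 hold with $\Theta=\mathbb R^m$, and let $\inf\ell>-\infty$. For any step sizes,*

$$\min_{1\le t\le T}\mathbb E\|\nabla\ell(\theta_t)\|^2\le\frac{C}{\sum_{t=1}^T\eta_t}\left((\tau+\log T)\Big(1+\sum_{t=1}^T\eta_t^2\Big)+\sum_{t=1}^T\eta_t\,\mathbb Ee_t\right).$$

*If $\eta_t=\eta_0/\sqrt t$ and $\mathbb Ee_t=O(1/\sqrt t)$, the right side is $O\big((\tau+\log T)\log T/\sqrt T\big)$.*

Since $\tau+\log T=O(\tau\log T)$, this implies both bounds in Theorem 1 of CDT. The step sizes need not be monotone.

**Convex case:** Let $\theta^*$ minimize $\ell$ over $\Theta$, and put $\bar\theta_T=\sum_{t=1}^T\eta_t\theta_t\big/\sum_{t=1}^T\eta_t$.

**Theorem 2.** *Let Assumptions 1–6 hold.*

1. *Let $\ell$ be convex, $\eta_t=\eta_0/\sqrt t$ and $\mathbb Ee_t=O(1/\sqrt t)$. Suppose that (a) $\Theta$ is bounded, or (b) $e_t$ is uncorrelated with $\|\theta_t-\theta^*\|$, for example deterministic, or (c) $\mathbb Ee_t^2=O(1/t)$. Then*
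$$\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\le C\,\frac{(\tau+\log T)^2(\log T)^2}{\sqrt T}.$$

2. *Let $\ell$ be $c$-strongly convex, $\eta_t=2\eta_0/(ct)$ with $\eta_0\ge1$, and $\mathbb Ee_t^2=O(1/t)$. Then*
$$\mathbb E\|\theta_{T+1}-\theta^*\|^2\le C\,\frac{\tau+\log T}{T}.$$

These bounds imply those in Theorem 2 of CDT. Condition (b) is implicit in their proof, which factorizes $\mathbb E[e_t\|\theta_t-\theta^*\|]$.

Assumptions 1–6 do not make the usual Poisson solution $u_\theta=\sum_{k\ge0}(P_\theta^kg_\theta-\nabla\ell(\theta))$ Lipschitz in $\theta$. Take $\Omega=\Theta=[-1,1]$, $\delta_zP_\theta=\delta_{(z+\theta)/2}$, $g(\theta,z)=|z|-|\theta|$ and $\ell=0$. For $0<\epsilon<1$,
$$u_0(1)-u_{-\epsilon}(1)=\sum_{k\ge0}\Big(2^{-k}+\epsilon-\big|2^{-k}-\epsilon(1-2^{-k})\big|\Big)\ge\epsilon\log_2(1/\epsilon),$$
because every term is nonnegative and those with $2^{-k}\ge\epsilon$ are at least $\epsilon$.

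## 3. Counterexamples to the Original Statements

Both examples use the convex loss defined by
$$\ell'(\theta)=\max\{-2,\min\{\theta+1,2\}\},\qquad \ell(-1)=0.$$
Its minimizer is $\theta^*=-1$, and it is 1-strongly convex on $[-3,1]$.

Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, set $\zeta_{-1}=\zeta_0=1$, and let $z_t=(\zeta_{t-1},\zeta_t)$. This four-state chain does not depend on $\theta$ and is exactly stationary after two steps. Define

$$g(\theta,(u,v))=\ell'(\theta)-u\operatorname{sgn}(\theta)+u-v. \tag{3}$$

The stationary mean of $g$ is $\ell'(\theta)$. Assumptions 1–5 hold for the discrete metric with $V\equiv1$, $\rho=1/2$, $K=2$, $M=5$ and $L=10$, and we may take $\tau=2$.

**Proposition 1.** *Run (1) with this chain and the estimator (3), starting from $\theta_1=1/2$.*

1. *If $\Theta=\mathbb R$, $\hat g_t=g$ and $\eta_t=1/(2\sqrt t)$, then on every sample path $\theta_t\to0$ and $\ell'(\theta_t)\ge1/4$ for all $t$.*
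2. *If $\Theta=[-3,1]$, $\hat g_t=g\,1\{t>12\}$ and $\eta_t=6/t$, then $\theta_t\to0$ with probability at least $1/2$.*

*Hence, under Assumptions 1–5 alone, none of the three quantities bounded in Theorems 1 and 2 need tend to zero, even when $e_t=0$ for all large $t$.*

The iterate stores the last coin toss in its sign, and the estimator reads it back. Lemma 7 of CDT overlooks this dependence: its proof averages $g(\theta_t,\cdot)$ over $z_t$ as though $\theta_t$ had been fixed in advance. In part 1, the conditional bias $\mathbb E_s[g(\theta_t,z_t)-\ell'(\theta_t)]$ equals $-1$ for all $s<t$.

The second example concerns the approximation errors.

**Proposition 2.** *There is an instance with $\Theta=\mathbb R$, $\eta_t=1/\sqrt t$ and $\mathbb Ee_t=O(1/\sqrt t)$ that satisfies Assumptions 1–6 and has $\liminf_T\mathbb E\ell(\bar\theta_T)>\ell(\theta^*)$.*

Thus the requirement that one of (a)–(c) hold cannot be removed from Theorem 2.

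## 4. Application to Inventory Control, Queueing and Policy Gradient

All three applications in CDT have $e_t=0$, so condition (b) holds. We now check Assumption 6, enlarging $L$ if necessary. We do not revisit their verification of the other assumptions.

**Inventory control.** The state consists of the demand $D$ and its pathwise derivative $\Lambda\in[0,1]$. For a base-stock level $\theta\ge0$, the estimator is
$$g(\theta,(D,\Lambda))=\big(h1\{D\le\theta\}-b1\{D>\theta\}\big)(1-\Lambda).$$
CDT break the tie $D=\theta$ the other way. This matters only at $\theta=0$, where the present choice keeps the stationary mean continuous, as Assumption 2 requires. The next demand has the form $(Y+\epsilon)^+$, with $\epsilon\sim N(0,\sigma^2)$ independent of $Y$. Its density on $(0,\infty)$ is therefore at most $1/\sigma$, and
$$|P_\theta(g_\theta-g_{\theta'})|\le(h+b)\,|\theta-\theta'|/\sigma.$$

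**Single-server queue.** The estimator is affine in $W+X$, the sum of the waiting time and the busy time. Its coefficients are continuously differentiable on the compact rectangle $\Theta$, and $V=e^{\alpha_1W+\alpha_2X}$ with $\alpha_1,\alpha_2>0$. Hence $\|g_\theta-g_{\theta'}\|\le C\|\theta-\theta'\|V$ pointwise. Assumption 6 follows from $P_\theta V\le(1+K)V$.

**Policy gradient.** The estimator is $Q(s,a)\nabla_\theta\log\pi^\theta(a|s)$. The score is assumed Lipschitz in $\theta$ and $V=1+\|Q\|_\infty$, so the same pointwise bound holds.

## 5. Conclusion

One bound on the correlation between the noise and the current iterate reduces SGD with adaptive data to the analysis for independent data. That bound requires some regularity of the estimator in the parameter, and smoothness of the population gradient does not supply it.

Two questions remain. First, we have not determined which logarithmic factors are necessary under Assumptions 1–6. Second, it would be useful to know the best rates when the Lipschitz bound in Assumption 6 is weakened to a Hölder bound.

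## Appendix A. Proofs of Theorems 1 and 2

Write $\xi_t=g(\theta_t,z_t)-\nabla\ell(\theta_t)$. Assumptions 3 and 4 give $\|\hat g_t(\theta_t,z_t)\|_4\le MB$ and $\|\xi_t\|_2\le2MB$. Fix $T$ and define

$$n=\tau+\Big\lceil\frac{\log T}{1-\rho}\Big\rceil,\qquad
\Delta_t=\begin{cases}1,&t\le2n,\\ 1/T+\eta_{t-n}+\dots+\eta_{t-1},&t>2n.\end{cases}$$

Then $\rho^{n-\tau}\le1/T$ and $n\le C(\tau+\log T)$.

**Lemma 1.** *Under Assumptions 1–6, every $\lambda$-Lipschitz map $w:\Theta\to\mathbb R^m$ satisfies*
$$\big|\mathbb E\langle w(\theta_t),\xi_t\rangle\big|\le C\Delta_t\big(\lambda+\|w(\theta_t)\|_2\big).$$

*Proof.* For $t\le2n$ this is the Cauchy–Schwarz inequality. Let $t>2n$ and $s=t-n$. The projection is nonexpansive, so $\|\theta_j-\theta_s\|_4\le MB\Delta_t$ for $s\le j\le t$. Hence $D_j=\|\theta_j-\theta_s\|V(z_{j-1})$ satisfies $\|D_j\|_2\le MB^2\Delta_t$.

Freeze the parameter at $\theta_s$ and put
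$$f_k=P_{\theta_s}^kg_{\theta_s}-\nabla\ell(\theta_s),\qquad k\ge0.$$
Each $f_k$ is known at time $s$, is bounded by a multiple of $V$, and has mean zero under $\mu_{\theta_s}$. By (2) and Assumptions 1 and 2, it is $KL\rho^k$-Lipschitz. Now telescope:

$$\xi_t=f_{n+1}(z_{s-1})+\sum_{j=s}^t\big[f_{t-j}(z_j)-f_{t-j+1}(z_{j-1})\big]+\big[\xi_t-f_0(z_t)\big].$$

Since $f_{k+1}=P_{\theta_s}f_k$, the three kinds of terms satisfy

$$\|f_{n+1}(z_{s-1})\|=\big\|(\delta_{z_{s-1}}P_{\theta_s}^\tau-\mu_{\theta_s})f_{n+1-\tau}\big\|\le KL\,V(z_{s-1})/T, \tag{4}$$

$$\big\|\mathbb E_j[f_{t-j}(z_j)-f_{t-j+1}(z_{j-1})]\big\|=\big\|(P_{\theta_j}-P_{\theta_s})f_{t-j}(z_{j-1})\big\|\le KL^2\rho^{t-j}D_j, \tag{5}$$

$$\big\|\mathbb E_t[\xi_t-f_0(z_t)]\big\|\le\big\|P_{\theta_t}(g_{\theta_t}-g_{\theta_s})(z_{t-1})\big\|+L\|\theta_t-\theta_s\|\le2LD_t. \tag{6}$$

Here (4) uses (2) and Definition 1, (5) uses (2) and Assumption 2, and (6) uses Assumptions 2 and 6. Apply $\mathbb E_s$ to the telescoping identity. We have $\mathbb E_s=\mathbb E_s\mathbb E_j$ for $j\ge s$, and $\mathbb E_s$ does not increase $\|\cdot\|_2$. Therefore

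$$\|\mathbb E_s\xi_t\|_2\le\frac{KLB}{T}+\Big(\frac{KL^2}{1-\rho}+2L\Big)MB^2\Delta_t\le C\Delta_t. \tag{7}$$

Finally, $w(\theta_s)$ is orthogonal to $\xi_t-\mathbb E_s\xi_t$, so
$$\mathbb E\langle w(\theta_t),\xi_t\rangle=\mathbb E\langle w(\theta_t),\mathbb E_s\xi_t\rangle+\mathbb E\langle w(\theta_t)-w(\theta_s),\,\xi_t-\mathbb E_s\xi_t\rangle.$$
In absolute value, the first term is at most $C\Delta_t\|w(\theta_t)\|_2$ by (7). The second is at most $\lambda\|\theta_t-\theta_s\|_2\|\xi_t\|_2\le C\lambda\Delta_t$. ∎

*Proof of Theorem 1.* Smoothness of $\ell$ gives
$$\ell(\theta_{t+1})\le\ell(\theta_t)-\eta_t\langle\nabla\ell(\theta_t),\hat g_t(\theta_t,z_t)\rangle+\tfrac L2\eta_t^2\|\hat g_t(\theta_t,z_t)\|^2.$$
The vector $\hat g_t(\theta_t,z_t)$ is within $e_t$ of $\nabla\ell(\theta_t)+\xi_t$. Lemma 1 with $w=\nabla\ell$, together with $\|\nabla\ell\|\le M$, yields

$$\eta_t\,\mathbb E\|\nabla\ell(\theta_t)\|^2\le\mathbb E\ell(\theta_t)-\mathbb E\ell(\theta_{t+1})+C\eta_t(\Delta_t+\eta_t+\mathbb Ee_t). \tag{8}$$

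Let $S=\sum_{t\le T}\eta_t^2$. For each lag $1\le k\le n$, Cauchy–Schwarz gives $\sum_{2n<t\le T}\eta_t\eta_{t-k}\le S$. Using also $\eta_t\le(1+\eta_t^2)/2$, we obtain
$$\sum_{t\le T}\eta_t\Delta_t\le\sum_{t\le\min\{2n,T\}}\eta_t+\frac1T\sum_{t\le T}\eta_t+nS\le(n+1)(1+S).$$
Sum (8) over $t\le T$, use $\mathbb E\ell(\theta_{T+1})\ge\inf\ell$, and divide by $\sum_{t\le T}\eta_t$. ∎

*Proof of Theorem 2.* For both step-size schedules, $\Delta_t\le Cn\eta_t$ when $t\le T$. This holds because $1/T\le1/t\le C\eta_t$, $1\le2n/t$ for $t\le2n$, and $\eta_{t-n}\le2\eta_t$ for $t>2n$.

Let $r_t=\|\theta_t-\theta^*\|_2$. Use nonexpansiveness of the projection, expand the square, and apply Lemma 1 with $w(\theta)=\theta-\theta^*$. For $t\le T$ this gives

$$r_{t+1}^2\le r_t^2-2\eta_t\,\mathbb E\langle\nabla\ell(\theta_t),\theta_t-\theta^*\rangle+Cn\eta_t^2(1+r_t)+2\eta_t\,\mathbb E\big[e_t\|\theta_t-\theta^*\|\big]. \tag{9}$$

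*Case 1.* Each of (a)–(c) implies $\mathbb E[e_t\|\theta_t-\theta^*\|]\le C\eta_t(1+r_t)$. Let $R=\max_{t\le T+1}r_t$, which is finite. By convexity and $\sum_{t\le T}\eta_t^2\le C\log T$, summing (9) gives, for $0\le k\le T$,
$$r_{k+1}^2+2\sum_{t\le k}\eta_t\big(\mathbb E\ell(\theta_t)-\ell(\theta^*)\big)\le A(1+R),\qquad A=Cn\log T.$$
Both terms on the left are nonnegative. Thus $R^2\le A(1+R)$, which forces $R\le A+1$. Taking $k=T$ and applying Jensen's inequality,
$$\mathbb E\ell(\bar\theta_T)-\ell(\theta^*)\le\frac{A(A+2)}{2\sum_{t\le T}\eta_t}\le\frac{Cn^2(\log T)^2}{\sqrt T}.$$

*Case 2.* Strong convexity and the optimality of $\theta^*$ give $\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2$ on $\Theta$. In particular, $r_t\le M/c$. Moreover, $2\mathbb E[e_t\|\theta_t-\theta^*\|]\le cr_t^2+\mathbb Ee_t^2/c$ and $c\eta_t\ge2/t$. So (9) implies
$$r_{t+1}^2\le(1-2/t)\,r_t^2+Cn/t^2.$$
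Multiplying by $t(t-1)$ gives
$$t(t-1)\,r_{t+1}^2\le(t-1)(t-2)\,r_t^2+Cn.$$
Summing over $t\le T$ yields $r_{T+1}^2\le Cn/(T-1)$. ∎

## Appendix B. Proofs of the Results in Section 3

*Proof of Proposition 1.* For $t\ge2$, consider the property
$$(I_t)\qquad 0<\zeta_{t-1}\theta_t<2\eta_{t-1}.$$
We claim that $(I_t)$ implies $(I_{t+1})$ whenever $\eta_t\le\eta_{t-1}\le1/2$ and $1/\eta_t-1/\eta_{t-1}\le1$.

Under $(I_t)$ we have $|\theta_t|<1$ and $\operatorname{sgn}\theta_t=\zeta_{t-1}$. Hence $g(\theta_t,z_t)=\theta_t+\zeta_{t-1}-\zeta_t$, and
$$\theta_t-\eta_tg(\theta_t,z_t)=\eta_t\zeta_t+\big[(1-\eta_t)|\theta_t|-\eta_t\big]\zeta_{t-1}.$$
The step-size condition gives $(1-\eta_t)\eta_{t-1}\le\eta_t$, so the bracket lies in $(-\eta_t,\eta_t)$. The new point therefore has sign $\zeta_t$ and modulus less than $2\eta_t\le1$. The projection does not move it, and the claim follows.

In part 1, $\theta_2=\zeta_1/2-1/4$, so $(I_2)$ holds. The step-size conditions hold for all $t\ge2$. Thus $|\theta_t|<1/\sqrt{t-1}$ for $t\ge2$, and $|\theta_t|\le3/4$ for every $t$. This gives both assertions. It also gives $\ell(\bar\theta_T)\ge1/32$ for every $T$.

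In part 2, $\theta_{13}=1/2$ and $\eta_{12}=1/2$. So $(I_{13})$ holds on the event $\{\zeta_{12}=1\}$, and the step-size conditions hold for all $t\ge13$. On this event $\theta_t\to0$. By Fatou's lemma, $\liminf_t\mathbb E|\theta_t-\theta^*|^2\ge1/2$. ∎

*Proof of Proposition 2.* Let $\Omega=\mathbb R\times[0,1]$ with the Euclidean metric, and let $z_t=(\theta_t,U_t)$ with $U_t$ independent and uniform on $[0,1]$. Thus $\delta_zP_\theta=\mu_\theta=\delta_\theta\otimes\mathrm{Unif}[0,1]$. Take $g(\theta,z)=\ell'(\theta)$, $\theta_1=0$ and $x_t=3\sum_{j<t}\eta_j$. Define
$$\hat g_t(\theta,(x,u))=\begin{cases}-3,&\text{if }x=x_t\text{ and }u\le\sqrt{t/(t+1)},\\ \ell'(\theta),&\text{otherwise.}\end{cases}$$
Assumptions 1–4 and 6 hold with $V\equiv1$, $L=1$ and $M=3$, and we may take $\tau=1$.

Since $|\ell'|\le2$, once the second rule has been used, $\theta_t<x_t$ at all later times. So the first rule applies at time $t$ exactly on the event
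$$A_t=\big\{U_j\le\sqrt{j/(j+1)}\text{ for all }j\le t\big\},\qquad\mathbb P(A_t)=(t+1)^{-1/2}.$$
Assumption 5 therefore holds with $e_t=5\cdot1_{A_t}$, and $\mathbb Ee_t=O(1/\sqrt t)$.

On $A_T$ we have $\theta_t=x_t$ for all $t\le T$. Since $x_t\sim6\sqrt t$, on this event $\bar\theta_T\sim3\sqrt T$ and $\ell(\bar\theta_T)\sim6\sqrt T$. As $\ell\ge0=\ell(\theta^*)$, it follows that $\liminf_T\mathbb E\ell(\bar\theta_T)\ge6$. ∎
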